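# Bayesian Persuasion with Any Continuous Law-Invariant Receiver: A Polynomial-Time Approximation Scheme with Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Bayesian persuasion when the receiver scores each action by a continuous functional of its payoff distribution. Chen (2026a,b) gave an exact polynomial-time algorithm for Conditional Value-at-Risk (CVaR) and other listed max-affine functionals, and a quasi-polynomial approximation scheme beyond them. We give a polynomial-time approximation scheme for every continuous law-invariant functional that can be evaluated efficiently. The sender obtains at least his optimal value, and each recommendation has regret at most $\epsilon$. For a Lipschitz functional and $m$ states, the running time is $m^{O(1/\epsilon^2)}$ times a fixed polynomial in the input size. Under the Exponential Time Hypothesis, this exponent is optimal up to a constant factor, already for the coherent mean–semideviation measure. Under the same hypothesis, a certainty equivalent admits an exponent independent of $\epsilon$ exactly when it is quasi-convex in probabilities, and finite CVaR mixtures are the only continuous distortion measures that can be handled exactly in polynomial time.

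## 1. Introduction

In Bayesian persuasion, a sender designs a signal about an unknown state, and a receiver acts on the resulting belief (Kamenica and Gentzkow, 2011). If the receiver maximizes expected utility, the sender solves a linear program. Chen (2026a) proved that polynomial-time solvability survives when the receiver maximizes CVaR. The CVaR of an action is a maximum of a few linear functions of the belief, and a signal that names the maximizing function has a convex incentive region.

That theorem does not cover general spectral risk measures, mean–variance and mean–semideviation criteria, or rank-dependent utility. These functionals need not be polyhedral, or even convex in the belief. Without convexity, each rival action imposes its own nonconvex constraint on the posterior. The best general method known to us enumerates a grid of posteriors that is accurate for all actions at once (Chen, 2026b). With $m$ states, $A$ actions and a Lipschitz functional, this grid has size $m^{O(\log(A/\epsilon)/\epsilon^2)}$.

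Our main result (Theorem 2) removes the logarithm from the exponent. It gives polynomial time at every fixed accuracy for all continuous law-invariant receivers, with no convexity or monotonicity assumption. The sender loses nothing. If the benchmark scheme has a fixed positive incentive margin, the output is strictly incentive compatible.

The idea is that a posterior need not be approximated for all actions at once. We test a maximum-entropy belief in the current search region. If one rival action defeats the recommendation there, we branch on the payoff distributions of these two actions only. Every branch lowers the maximum entropy, which starts at no more than $\ln m$, and the number of branches does not depend on $A$.

We then determine how far this can be improved under the Exponential Time Hypothesis (ETH). The exponent $1/\epsilon^2$ is optimal (Theorem 3). It can be replaced by a constant precisely for quasi-convex certainty equivalents (Theorem 4). Finally, the regret $\epsilon$ cannot be removed for any continuous distortion measure other than a finite CVaR mixture (Theorem 5).

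### 1.1. Related Work

The closest work is Chen (2026a) and its longer version, Chen (2026b). Besides the results above, the longer version proves NP-hardness for a functional whose facets encode the cliques of an input graph. In our lower bounds the functional is fixed, and only the prior and payoff tables vary. Anunrojwong et al. (2024) introduced risk-conscious receivers, gave a convex-hull formulation, and obtained a linear program for two actions under a convexity condition. Enumeration of sparse posteriors adapts Lipton et al. (2003) and was developed for signaling by Cheng et al. (2015). Quasi-convexity in probabilities was characterized for rank-dependent models by Wakker (1994) and Wang and Wu (2022).

Several of our tools are borrowed. The entropy potential comes from multiplicative weights and boosting (Warmuth et al., 2006; Arora et al., 2012). Enumerating the possible answers to a short adaptive process appears in core-set clustering (Bădoiu et al., 2002). The dyadic bound on Wasserstein distance is standard (Weed and Bach, 2019). We use the dual view of signaling (Bhaskar et al., 2016) with an approximate separation oracle, as in Jain et al. (2003). Lemma 9 is a standard embedding of the type introduced by Kashin (1977).

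## 2. Model

An instance consists of a set $\Omega$ of $m\ge2$ states, a full-support prior $\mu_0$, a set $\mathcal A$ of $A\ge 2$ actions, and payoffs $u,v:\Omega\times\mathcal A\to[0,1]$ for the receiver and the sender. All data are rational, and $N$ is the total input length.

Let $\mathcal P$ be the set of probability laws on $[0,1]$, with the Wasserstein distance
$$W(P,P')=\int_0^1\big|P([0,z])-P'([0,z])\big|\,dz=\sup_{f\ 1\text{-Lipschitz}}\int f\,d(P-P').$$
Write $\mu^a$ for the law of $u(\cdot,a)$ under a posterior $\mu$. The receiver's value is $\rho(\mu,a)=R(\mu^a)$, for a fixed functional $R:\mathcal P\to\mathbb R$.

We call $R$ *admissible* if it is continuous and its value at a finitely supported rational law can be computed to $b$ bits in time polynomial in $b$ and the size of the law. Since $\mathcal P$ is compact, each $\epsilon\in(0,1)$ has a $\delta=2^{-J}\le\epsilon$ such that
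$$W(P,P')\le\delta\quad\Longrightarrow\quad|R(P)-R(P')|\le\epsilon_R:=\epsilon/10. \tag{1}$$
Our algorithms are given such a $\delta$. For Lipschitz $R$, one can take $\delta=\Theta(\epsilon)$.

A *scheme* is a finite family $(\lambda_s,\mu_s,a_s)$ of positive signal probabilities, posteriors and recommendations with $\sum_s\lambda_s\mu_s=\mu_0$. Its *value* is $\sum_s\lambda_s\langle v_{a_s},\mu_s\rangle$, where $v_a=v(\cdot,a)$. Put
$$\Gamma(\mu,a)=\rho(\mu,a)-\max_{b\ne a}\rho(\mu,b).$$
A scheme has *margin* $\gamma$ if $\Gamma(\mu_s,a_s)\ge\gamma$ for all $s$. Let $\mathrm{OPT}_\gamma$ be the supremum of the values of such schemes. Margin zero is incentive compatibility (IC), and $\mathrm{OPT}=\mathrm{OPT}_0$.

An *$\epsilon$-solution* is a scheme with margin $-\epsilon$ and value at least $\mathrm{OPT}$. A PTAS finds one in polynomial time for each fixed $\epsilon$. An EPTAS does so in time $f(\epsilon)\,\mathrm{poly}(N)$, and an FPTAS in time $\mathrm{poly}(N,1/\epsilon)$.

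## 3. Polynomial-Time Approximation for All Admissible Receivers

We first show why a label describing only the recommended action is not enough.

**Example 1 (Facet labels fail).** The mean–semideviation functional is
$$R_{\rm sd}(X)=\mathbb EX-\mathbb E(\mathbb EX-X)^+=\mathbb E\min\{X,\mathbb EX\}.$$
It is monotone and $2$-Lipschitz in $W$. Let action $b$ pay $(0,\frac12,1)$ on three states, and let $\mu_z=(\frac14+z,\frac12-4z,\frac14+3z)$ for $|z|\le\frac1{12}$. The mean payoff is $\frac12+z$, and
$$\rho(\mu_z,b)=\begin{cases}\frac38+\frac z4-z^2,&z\le0,\\[2pt] \frac38-\frac z4+3z^2,&z\ge0.\end{cases} \tag{2}$$
At $z=-\frac1{24}$ and $z=\frac1{24}$, the values are $\frac{209}{576}$ and $\frac{213}{576}$. A safe action paying $0.37$ beats $b$ at both posteriors, but loses at their midpoint. The safe action has a single facet, so a facet label cannot separate the two signals.

We therefore search for posteriors adaptively. Fix a rational $\gamma\ge0$.

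**Proposition 1 (Posterior search).** *Let $R$ be admissible. Given an action $a$ and a polytope $C_0\subseteq\Delta(\Omega)$ described by rational inequalities, a deterministic algorithm does one of the following:*

1. *It returns a rational $\mu\in C_0$ with $\Gamma(\mu,a)\ge\gamma-8\epsilon_R$.*
2. *It correctly reports that no $\mu\in C_0$ has $\Gamma(\mu,a)\ge\gamma-2\epsilon_R$.*

*Its running time is $m^{O(1/\delta^2)}$ times a polynomial in $N$ and the size of $C_0$.*

Appendix A gives the proof. When the search branches, it guesses a set of payoffs whose probability must increase. Sets at a fine scale are numerous, but we need them only when the increase is large, and a large increase costs much entropy. This balance gives the exponent $O(1/\delta^2)$ with no logarithmic loss.

**Theorem 2 (Main theorem).** *Let $R$ be admissible, let $\epsilon,\delta$ satisfy (1), and suppose that a scheme with margin $\gamma\ge0$ exists. A scheme with at most $m$ signals, margin $\gamma-\epsilon$, and value at least $\mathrm{OPT}_\gamma$ can be computed deterministically in time*
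$$m^{O(1/\delta^2)}\,\mathrm{poly}(N).$$

Taking $\gamma=0$ gives a PTAS for every admissible receiver. Taking $\gamma>0$ and $\epsilon=\gamma/2$ gives a strictly IC scheme of value at least $\mathrm{OPT}_\gamma$.

The proof, in Appendix B, uses Proposition 1 to generate columns for the following program, in which $\mathcal C$ is a finite set of posterior–action pairs:
$$\mathrm{LP}(\mathcal C)=\max\Big\{\sum_{(\mu,a)\in\mathcal C}\lambda_{\mu,a}\langle v_a,\mu\rangle\ :\ \sum_{(\mu,a)\in\mathcal C}\lambda_{\mu,a}\,\mu=\mu_0,\ \lambda\ge0\Big\}. \tag{3}$$

## 4. Optimality and Classification

ETH asserts that, for some $c_{\rm E}>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{c_{\rm E}n})$ (Impagliazzo and Paturi, 2001). Our lower bounds hold for the problem $\mathrm{Gap}(\epsilon)$ of distinguishing two cases:

- **Yes:** some IC scheme has value $1$.
- **No:** every scheme with margin $-\epsilon$ has value $0$.

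An $\epsilon$-solution decides this problem. So does any scheme with margin $-\epsilon$ and value at least $\mathrm{OPT}-\frac12$.

**Theorem 3 (Optimal exponent).** *Assume ETH and let $R=R_{\rm sd}$. There is $c>0$ such that, for every sufficiently small fixed $\epsilon$, $\mathrm{Gap}(\epsilon)$ cannot be decided in time $O(N^{c/\epsilon^2})$.*

Some receivers are easier. Call $R$ *quasi-convex* if
$$R(\lambda P+(1-\lambda)P')\le\max\{R(P),R(P')\}\qquad\text{for all }P,P'\in\mathcal P,\ \lambda\in[0,1].$$
Call $R$ a *certainty equivalent* if it is monotone in first-order stochastic dominance and gives value $z$ to the sure payoff $z$.

**Theorem 4 (Dichotomy).** *Let $R$ be admissible.*

*(a) If $R$ is quasi-convex, an $\epsilon$-solution can be computed in time $2^{O(1/\delta)}\mathrm{poly}(N)$.*

*(b) If $R$ is a certainty equivalent that is not quasi-convex, then under ETH it has no EPTAS.*

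Part (a) is proved in Appendix C. Part (b) and Theorem 3 are proved in Appendix E, using the tools of Appendix D.

Now let $h:[0,1]\to[0,1]$ be continuous and nondecreasing, with $h(0)=0$ and $h(1)=1$. Assume that $h$ can be evaluated at rationals to $b$ bits in polynomial time. The *distortion measure*
$$R_h(P)=\int_0^1h\big(P((z,1])\big)\,dz$$
is an admissible certainty equivalent. Convex $h$ give the spectral risk measures, and $h(s)=(s-1+r)^+/r$ gives $\mathrm{CVaR}_r$. Convex $h$ with finitely many linear pieces give exactly the finite CVaR mixtures, counting the mean as $\mathrm{CVaR}_1$. For a fixed rational mixture, Chen (2026a) solves the problem exactly in polynomial time. The next theorem settles all remaining $h$.

**Theorem 5 (Distortion measures).** *Assume ETH for the negative statements.*

*(a) If $h$ is convex but $R_h$ is not a finite CVaR mixture, there is an EPTAS. There is no FPTAS and no exact polynomial-time algorithm.*

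*(b) If $h$ is not convex, there is a PTAS but no EPTAS.*

Appendix F gives the proof.

## 5. Conclusion

At fixed accuracy, continuity and law invariance suffice for polynomial-time persuasion. The shape of the functional determines the cost of accuracy. Under ETH, quasi-convexity is exactly what allows a certainty equivalent to keep $\epsilon$ out of the exponent, and finite CVaR mixtures are the limit of exact tractability among continuous distortion measures.

## Appendix A. Posterior Search

Recall that $\delta=2^{-J}$. Partition $[0,1]$ into $2^j$ dyadic cells, and let $\mathcal B_j$ be the family of the $2^{2^j}$ unions of cells. Put $\tau_j=\frac{\delta}{12}(\frac32)^j$.

**Lemma 6 (Dyadic witness).** *If $W(P,P')>\delta$, then $P'(B)>P(B)+2\tau_j$ for some $1\le j\le J+1$ and $B\in\mathcal B_j$.*

**Proof.** Suppose not. Then the vectors of level-$j$ cell probabilities under $P$ and $P'$ have $\ell_1$-distance at most $4\tau_j$. Given a $1$-Lipschitz $f$, let $f_j(z)$ be the value of $f$ at the midpoint of the level-$j$ cell containing $z$. The function $f_0$ is constant, $|f_j-f_{j-1}|\le2^{-j-1}$, and $|f-f_{J+1}|\le\delta/4$. Telescoping gives
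$$\int f\,d(P-P')\le\frac\delta2+\sum_{j=1}^{J+1}2^{-j-1}\cdot4\tau_j\le\frac\delta2+\frac\delta6\sum_{j\ge1}\Big(\frac34\Big)^j=\delta,$$
a contradiction. ∎

Let $H$ be Shannon entropy in nats, let $H^*(C)=\max_{\mu\in C}H(\mu)$, and put $\zeta=\tau_1^2/2$. Write $\mathrm{TV}$ for total variation distance.

**Lemma 7 (Entropy center).** *Given a nonempty rational polytope $C\subseteq\Delta(\Omega)$, one can compute, in time polynomial in its size and $1/\delta$, a rational $\hat\mu\in C$ such that*
$$H(\mu)\le H^*(C)+\zeta-\mathrm{TV}(\mu,\hat\mu)^2\qquad\text{for all }\mu\in C.$$

**Proof.** Let $M=\lceil4m/\zeta\rceil$. For $t\in\{1/M,\dots,1\}$, the tangent $t-x-x\ln t$ lies above $-x\ln x$. For the least such $t\ge x$, the gap is $x\ln(x/t)+t-x\le1/M$. Replace each $\ln t$ by a rational within $1/M$. The minimum of the resulting lines is within $2/M$ of $-x\ln x$ on $[0,1]$. Maximizing its sum over the coordinates is a linear program, whose solution $\hat\mu\in C$ has $H(\hat\mu)\ge H^*(C)-\zeta$.

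For $\mu\in C$, the midpoint $\bar\mu=(\mu+\hat\mu)/2$ lies in $C$. By Pinsker's inequality,
$$2H(\bar\mu)-H(\mu)-H(\hat\mu)=\mathrm{KL}(\mu\|\bar\mu)+\mathrm{KL}(\hat\mu\|\bar\mu)\ge\mathrm{TV}(\mu,\hat\mu)^2.$$
Now use $H(\bar\mu)\le H^*(C)$. ∎

**Proof of Proposition 1.** We explore a tree of polytopes rooted at $C_0$, discarding empty ones. At a node $C$, proceed as follows.

1. Compute $\hat\mu$ by Lemma 7. For each action $b$, compute an estimate $\tilde\rho_b$ within $\epsilon_R$ of $\rho(\hat\mu,b)$.
2. If $\tilde\rho_a-\tilde\rho_b\ge\gamma-6\epsilon_R$ for all $b\ne a$, return $\hat\mu$ and stop.
3. Otherwise fix one $b$ that violates this inequality. For each $c\in\{a,b\}$, $1\le j\le J+1$ and $B\in\mathcal B_j$, create the child $C\cap\{\mu:\mu^c(B)\ge\theta\}$. Here $\theta$ is the least multiple of $\tau_j$ that is at least $\hat\mu^c(B)+\tau_j$.

If the tree is exhausted, report the second outcome.

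*Correctness.* A returned point has $\Gamma(\hat\mu,a)\ge\gamma-8\epsilon_R$. Suppose that $\mu\in C$ has $\Gamma(\mu,a)\ge\gamma-2\epsilon_R$ and that step 3 is reached. Then $\rho(\hat\mu,a)-\rho(\hat\mu,b)<\gamma-4\epsilon_R$. Hence $|\rho(\mu,c)-\rho(\hat\mu,c)|>\epsilon_R$ for some $c\in\{a,b\}$, and (1) gives $W(\hat\mu^c,\mu^c)>\delta$. Lemma 6 supplies $j$ and $B$ with
$$\mu^c(B)>\hat\mu^c(B)+2\tau_j>\theta.$$
Thus $\mu$ lies in a child of $C$. The tree is finite, as shown next, so the algorithm returns a point whenever $C_0$ contains such a $\mu$.

*Size of the tree.* Every point of a level-$j$ child $C'$ is at total variation distance at least $\tau_j$ from $\hat\mu$. Lemma 7 gives
$$H^*(C)-H^*(C')\ge\tau_j^2-\zeta\ge\frac{\tau_j^2}{2}\ge\frac{\delta^2}{288}\,2^j.$$
Set $\beta=576/\delta^2$, and give each nonempty node the weight $e^{\beta H^*(C)}$. The total weight of its children, divided by its own weight, is at most
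$$2\sum_{j\ge1}2^{2^j}e^{-2\cdot2^j}=2\sum_{j\ge1}(2/e^2)^{2^j}<\frac12.$$
The root has weight at most $m^\beta$, and every node has weight at least $1$. So there are at most $2m^\beta$ nodes, and the depth is $O(\beta\log m)$.

Each added inequality has $0/1$ coefficients and a right-hand side with $O(J)$ bits. Each node generates $2^{O(1/\delta)}$ candidate children, whose emptiness is tested by linear programming. The time bound follows. ∎

## Appendix B. From Posterior Search to a Scheme

We use the following form of the ellipsoid method (Grötschel et al., 1988, Section 6.4). Given a strong separation oracle for a polyhedron in $\mathbb R^m$ defined by inequalities of bit length at most $\varphi$, emptiness can be decided in oracle time polynomial in $m$ and $\varphi$.

**Proof of Theorem 2.** Let $K=2m/\delta$, and let $\mathcal D_K$ be the set of posteriors whose coordinates are multiples of $1/K$. This grid only controls bit lengths and is never enumerated. Define
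$$\mathcal C^-=\{(\mu,a)\in\mathcal D_K\times\mathcal A:\Gamma(\mu,a)\ge\gamma-2\epsilon_R\},$$
$$\mathcal C^+=\{(\mu,a)\in\mathcal D_K\times\mathcal A:\Gamma(\mu,a)\ge\gamma-\epsilon\}.$$
Since $W(\mu^a,\bar\mu^a)\le\mathrm{TV}(\mu,\bar\mu)$, moving a posterior by at most $\delta$ in total variation changes $\Gamma$ by at most $2\epsilon_R$.

*The benchmark.* For any posterior $\mu$, the polytope $\{x:\lfloor K\mu\rfloor\le x\le\lceil K\mu\rceil,\ \sum_\omega x_\omega=K\}$ has integer vertices. So $\mu$ is a convex combination of grid points within total variation distance $\delta$. Splitting each posterior of a margin-$\gamma$ scheme in this way preserves its value. Hence $\mathrm{LP}(\mathcal C^-)\ge\mathrm{OPT}_\gamma$.

*Separation.* The dual of (3) minimizes $\langle\mu_0,y\rangle$ subject to $\langle v_a-y,\mu\rangle\le0$ for all $(\mu,a)\in\mathcal C$. Given $y$, do the following for each action $a$. Put $w=v_a-y$, and let $\omega^*$ maximize $w$. If $w(\omega^*)\le0$, no constraint for $a$ is violated. Otherwise apply Proposition 1 to $C_0=\{\mu\in\Delta(\Omega):\langle w,\mu\rangle\ge0\}$.

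If it returns a point, move a fraction $\delta/2$ of every coordinate to $\omega^*$. Then round the other coordinates down to multiples of $1/K$, again moving the excess to $\omega^*$. The first step makes the inner product with $w$ positive, and the second cannot decrease it. The total mass moved is at most $\delta$. We obtain a pair in $\mathcal C^+$ whose dual constraint $y$ violates.

If no action yields such a pair, then $y$ is dual feasible for $\mathcal C^-$, and we say that $y$ is *accepted*.

*Testing a value $t$.* Run the ellipsoid method, answering each query first with the inequality $\langle\mu_0,y\rangle\le t$ if it is violated, and otherwise with the procedure above. All these inequalities have polynomial bit length, independently of the queries. If a query is accepted, stop. Weak duality then gives $\mathrm{LP}(\mathcal C^-)\le t$.

Otherwise the run collects a polynomial-size set $\mathcal C_t\subseteq\mathcal C^+$. Its oracle answers are valid for the empty polyhedron, so it ends by declaring emptiness. They are also valid for the polyhedron defined by $\langle\mu_0,y\rangle\le t$ and the constraints in $\mathcal C_t$, so that polyhedron is empty. The dual for $\mathcal C_t$ is feasible, since $y=\mathbf 1$ satisfies it. By strong duality, (3) is feasible for $\mathcal C_t$ and $\mathrm{LP}(\mathcal C_t)>t$.

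*Bisection.* By Cramer's rule, every feasible program (3) with columns in $\mathcal D_K\times\mathcal A$ has a rational value with denominator at most $2^L$, where $L=\mathrm{poly}(N,J)$. The test at $t=-1$ cannot accept, and $\mathrm{LP}(\mathcal C^-)\le1$. Bisection on $[-1,1]$ therefore finds, in $O(L)$ tests, a set $\mathcal C_t$ with
$$\mathrm{LP}(\mathcal C_t)>\mathrm{LP}(\mathcal C^-)-2^{-2L}.$$
The denominator bound forces $\mathrm{LP}(\mathcal C_t)\ge\mathrm{LP}(\mathcal C^-)\ge\mathrm{OPT}_\gamma$. A basic optimal solution for $\mathcal C_t$ has at most $m$ signals, all in $\mathcal C^+$. ∎

## Appendix C. Quasi-Convex Receivers

**Proof of Theorem 4(a).** Let $\mathcal N$ be the set of laws whose atoms and masses are multiples of $\delta$. Then $|\mathcal N|=\binom{2/\delta}{1/\delta}\le4^{1/\delta}$. Every law is within distance $\delta$ of $\mathcal N$: round its values, and then its distribution function, to the nearest multiple of $\delta$. Compute estimates $\tilde R$ on $\mathcal N$ with error at most $\epsilon_R$. For $a\in\mathcal A$ and $P\in\mathcal N$, define
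$$\mathcal L_P=\operatorname{conv}\{P'\in\mathcal N:\tilde R(P')\le\tilde R(P)+4\epsilon_R\},$$
$$C_{a,P}=\Big\{\mu:\ W(\mu^a,P)\le\delta,\quad\min_{P'\in\mathcal L_P}W(\mu^b,P')\le\delta\ \text{ for all }b\ne a\Big\}.$$

If $\Gamma(\mu,a)\ge0$, choose net points $P$ near $\mu^a$ and $P_b$ near $\mu^b$. By (1), $R(P_b)\le R(P)+2\epsilon_R$. Hence $P_b\in\mathcal L_P$ and $\mu\in C_{a,P}$. Conversely, quasi-convexity gives $R\le R(P)+6\epsilon_R$ throughout $\mathcal L_P$. So every $\mu\in C_{a,P}$ has $\Gamma(\mu,a)\ge-8\epsilon_R$.

On a known finite support, $W$ is a weighted $\ell_1$-distance between distribution functions. Thus $C_{a,P}$ is the projection of an explicit system $M(\mu,z)\le c$ of size $2^{O(1/\delta)}\mathrm{poly}(N)$, with auxiliary variables $z$.

For each label $(a,P)$, introduce a vector $q_{a,P}\ge0$ of joint masses and impose $M(q_{a,P},z)\le c\sum_\omega q_{a,P}(\omega)$. Maximize $\sum\langle v_a,q_{a,P}\rangle$ subject to $\sum q_{a,P}=\mu_0$. Every IC scheme yields a feasible solution of the same value, and every feasible solution yields a scheme with margin $-\epsilon$. ∎

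## Appendix D. Tools for the Lower Bounds

In both reductions, the sender receives $1$ from a distinguished action $a^*$ and $0$ from all other actions.

**A symmetric formula.** Fix $d\ge2$. Given a 3-CNF formula $F$ on $n$ variables, let $\ell=\lceil n/(d-1)\rceil$ and index the variables by pairs $(r,j)\in[d-1]\times[\ell]$. Introduce signs $\sigma\in\{\pm1\}^{d\times\ell}$, and substitute $\sigma_{rj}\sigma_{dj}$ for variable $(r,j)$. Each clause becomes a conjunction of at most $64$ clauses with six literals each, repetitions allowed. The resulting formula $F'$ is satisfiable exactly when $F$ is. Its solutions are closed under flipping any set of columns of $\sigma$.

For a clause $c$ of $F'$ and $x\in\mathbb R^{d\times\ell}$, let $\Lambda_c(x)$ be the average of its six literals, each read as $x_{rj}$ or $-x_{rj}$. Every solution satisfies $\Lambda_c(\sigma)\ge-\frac23$. Moreover,
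$$F\text{ unsatisfiable and }\Lambda_c(x)\ge-\tfrac34\text{ for all }c\quad\Longrightarrow\quad|x_{rj}|\le\tfrac34\text{ for some }(r,j). \tag{4}$$
Indeed, if all $|x_{rj}|>\frac34$, a clause falsified by the signs of $x$ has $\Lambda_c(x)<-\frac34$.

**Side constraints.** Let $R$ be a continuous certainty equivalent. Let $h(s)$ be its value for a bet paying $1$ with probability $s$ and $0$ otherwise. This function is continuous and nondecreasing from $0$ to $1$, and for $R_h$ it is the distortion itself. The next lemma uses bets to impose linear constraints on posteriors.

**Lemma 8 (Side constraints).** *Let $s_0\in(0,1)$, and let $0<\kappa\le\frac14\min\{s_0,1-s_0\}$ and $0<\nu\le1$ be rational. Put $Q=\lceil4/(\kappa\nu)\rceil$, and let $G\subseteq[-2,2]^\Omega$ be a finite set of rational vectors. There are $Q|G|$ bets on $\Omega\times\mathbb Z_Q$ with the following properties.*

*(i) If $\langle g,\mu\rangle\le0$ for all $g\in G$, every bet has value at most $h(s_0)$ at the product of $\mu$ with the uniform law.*

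*(ii) If the $\Omega$-marginal $\mu$ of a posterior has $\langle g,\mu\rangle>\nu$ for some $g\in G$, some bet has value at least $h(s_0+\kappa\nu/2)$ at that posterior.*

**Proof.** Put $\phi_g(\omega)=\lfloor Qs_0\rfloor+\lfloor Q\kappa g(\omega)\rfloor$. This lies in $[0,Q]$, by the bound on $\kappa$ and because $Q\kappa\ge4$. For $k\in\mathbb Z_Q$, the bet $(g,k)$ pays $1$ in state $(\omega,q)$ exactly when $(q+k)\bmod Q<\phi_g(\omega)$.

In case (i), its winning probability is $\langle\phi_g,\mu\rangle/Q\le s_0$. In case (ii), the average over $k$ of the winning probabilities is
$$\langle\phi_g,\mu\rangle/Q\ge s_0+\kappa\nu-2/Q\ge s_0+\kappa\nu/2.\qquad∎$$

When we apply the lemma, the new coordinate is uniform and independent under the prior, and all other actions ignore it. Constant terms are absorbed using $\sum_\omega\mu(\omega)=1$, and an equation counts as two inequalities.

## Appendix E. Receivers That Are Not Quasi-Convex

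The reduction stores $d\ell$ signs, each with bias of order $d^{-1/2}$, in a posterior on $O_d(2^\ell)$ states.

**Lemma 9 (Sign vectors).** *Let $k=64d$ and $\eta=1/(4\sqrt d)$. There are $\xi_1,\dots,\xi_k\in\{\pm1\}^d$ such that every $\sigma\in\{\pm1\}^d$ satisfies $\eta\sigma=\frac1k\sum_i\alpha_i\xi_i$ for some $\alpha\in[-1,1]^k$.*

**Proof.** Choose the $\xi_i$ independently and uniformly. For a Euclidean unit vector $y$, the variable $Z=\langle\xi_1,y\rangle$ has $\mathbb EZ^2=1$ and $\mathbb EZ^4\le3$. Hölder's inequality gives $\mathbb E|Z|\ge1/\sqrt3$. The symmetrization and contraction inequalities (Shalev-Shwartz and Ben-David, 2014, Lemmas 26.2 and 26.9) give
$$\mathbb E\sup_{\|y\|_2=1}\Big(\mathbb E|\langle\xi_1,y\rangle|-\frac1k\sum_i|\langle\xi_i,y\rangle|\Big)\le2\,\mathbb E\Big\|\frac1k\sum_i\xi_i\Big\|_2\le2\sqrt{d/k}=\frac14.$$
So for some choice of the $\xi_i$, we have $\frac1k\sum_i|\langle\xi_i,y\rangle|\ge\frac14\|y\|_2$ for all $y$. The left side is the support function of the convex set $\{\frac1k\sum_i\alpha_i\xi_i:\alpha\in[-1,1]^k\}$. This set therefore contains the ball of radius $\frac14$, and hence $\eta\sigma$. ∎

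**Lemma 10 (Local peak).** *Let $R$ be a continuous certainty equivalent that is not quasi-convex, and let $\eta\in(0,1)$. There are finitely supported rational laws $P^+,P^-$, a rational $t\in(0,1)$, and $\theta>0$ such that $P_x=\frac{1+\eta x}2P^++\frac{1-\eta x}2P^-$ satisfies*
$$R(P_{\pm1})\le t,\qquad R(P_x)\ge t+2\theta\quad\text{for }|x|\le\tfrac34. \tag{5}$$

**Proof.** Choose laws $P,P'$ and a level $t_0>\max\{R(P),R(P')\}$ such that some mixture of $P$ and $P'$ has value above $t_0$. On the triangle $p,q\ge0$, $p+q\le1$, let $T(p,q)$ mix $P$, $P'$ and the sure payoff $0$ with weights $p$, $q$ and $1-p-q$. The compact set $\mathcal K=\{(p,q):R(T(p,q))\ge t_0\}$ misses the sides $p=0$ and $q=0$, by monotonicity. It contains a point with $p+q<1$, by continuity.

For small $c>0$, a maximizer $z$ of $\Phi(p,q)=-(p+q)+c(p^2+q^2)$ over $\mathcal K$ is therefore interior to the triangle. Let $\mathbf e\ne0$ be orthogonal to $\nabla\Phi(z)$. For $y\ne0$ we have $\Phi(z+y\mathbf e)>\Phi(z)$, so $z+y\mathbf e\notin\mathcal K$. Thus $\psi(y)=R(T(z+y\mathbf e))$ has its unique maximum on a small interval $[-y_0,y_0]$ at $0$.

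As $t_1\uparrow\psi(0)$, the component of $\{\psi>t_1\}$ containing $0$ shrinks to a point. Fix $t_1$ so that this component is $(y_1-w,y_1+w)$ with $|y_1|+w/\eta<y_0$. Put $P^\pm=T(z+(y_1\pm w/\eta)\mathbf e)$. Then $R(P_x)=\psi(y_1+wx)$, and so
$$\min_{|x|\le3/4}R(P_x)>\max\{R(P_{-1}),R(P_1)\}.$$
By uniform continuity, this strict inequality survives replacing $P^\pm$ by nearby finitely supported rational laws. Choose a rational $t$ strictly between its two sides, and then $\theta$. ∎

**Proof of Theorem 4(b).** Fix a perfect square $d\ge16$, and take $k,\eta,\xi_i$ from Lemma 9 and $P^\pm,t,\theta$ satisfying (5). Let $Z$ be the union of the supports of $P^\pm$. Choose an integer $D$ and maps $z_{+},z_{-}:[D]\to Z$ that send the uniform law to $P^+$ and $P^-$.

Let $s_0=\max\{s:h(s)\le t\}$, so that $h(s_0)=t$, and fix $\kappa$ as in Lemma 8. Choose a rational $0<\nu\le\eta/12$ such that laws within distance $|Z|\nu$ have values within $\theta$. These choices, and the integer $\lfloor Qs_0\rfloor$, depend only on $R$ and $d$. They are built into the reduction.

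*The instance.* The states are $(i,y,o)\in[k]\times\{\pm1\}^\ell\times[D]$, with the uniform prior. Define
$$\chi_{rj}(i,y,o)=\xi_i(r)\,y_j,\qquad x_{rj}(\mu)=\langle\chi_{rj},\mu\rangle/\eta.$$
Action $a^*$ pays $t$ surely. For each $(r,j)$, a rival $b_{rj}$ pays $z_{+}(o)$ or $z_-(o)$ according to the sign of $\chi_{rj}$. Apply Lemma 8 to the linear constraints
$$\eta\big(-\tfrac23-\Lambda_c(x(\mu))\big)\le0,\qquad\mu^{b_{rj}}(\{z\})=P_{x_{rj}(\mu)}(\{z\}), \tag{6}$$
for all clauses $c$, pairs $(r,j)$ and points $z\in Z$. Their coefficients lie in $[-2,2]$.

*Satisfiable formulas.* Let $\sigma$ solve $F'$. For each column $j$, write $\eta\sigma_{\cdot j}=\frac1k\sum_i\alpha_{ij}\xi_i$ by Lemma 9. Define $\mu$ by drawing $i$ uniformly, drawing the $y_j$ independently with means $\alpha_{ij}$, and drawing $o$ uniformly and independently. Then $x(\mu)=\sigma$ and (6) holds. By (5) and Lemma 8(i), $a^*$ is a best response at $\mu$ extended uniformly to $\mathbb Z_Q$.

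Flipping a set of coordinates of $y$ gives a posterior of the same kind for the column-flipped solution. The average of these $2^\ell$ posteriors is the prior. So there is an IC scheme of value $1$.

*Unsatisfiable formulas.* Consider any posterior, with marginal $\mu$ on the original states. If $\mu$ violates a constraint in (6) by more than $\nu$, some bet has value at least $h(s_0+\kappa\nu/2)>t$. Otherwise $\Lambda_c(x(\mu))\ge-\frac34$ for all $c$, and (4) gives a pair with $|x_{rj}(\mu)|\le\frac34$. The law of $b_{rj}$ is within $|Z|\nu$ of $P_{x_{rj}(\mu)}$, so its value is at least $t+\theta$. Hence $\Gamma(\cdot,a^*)\le-\epsilon_d$ everywhere, where
$$\epsilon_d=\min\{\theta,\ h(s_0+\kappa\nu/2)-t\}>0. \tag{7}$$

*Running time.* For fixed $d$, the instance can be written in time $2^{n/(d-1)}\mathrm{poly}(n)$. Suppose that $\epsilon<\epsilon_d$ and that $\mathrm{Gap}(\epsilon)$ is decidable in time $O(N^{p})$ with $p\ge1$. Then ETH forces
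$$p\ge c_{\rm E}(d-1). \tag{8}$$
Since $d$ can be arbitrarily large, no single exponent works for all $\epsilon$. ∎

**Proof of Theorem 3.** Use the same reduction, with $P^\pm$ the laws of action $b$ in Example 1 at $z=\pm\frac1{12}$. Then $P_x$ corresponds to $z=\eta x/12$. Since $\eta\le\frac1{16}$, equation (2) gives
$$\Big|R_{\rm sd}(P_x)-\frac38+\frac{\eta|x|}{48}\Big|\le\frac{\eta^2}{48}\le\frac{\eta}{768}\qquad(|x|\le1).$$
So (5) holds with $t=\frac38-\frac{15\eta}{768}$ and $\theta=\frac\eta{768}$. As $|Z|=3$ and $R_{\rm sd}$ is $2$-Lipschitz, we may take $\nu=\theta/6$.

Here $h(s)=s^2$ and $s_0=\sqrt t\in(\frac12,\frac23)$, so we may take $\kappa=\frac1{12}$. Then (7) gives $\epsilon_d\ge\nu/24=c_0/\sqrt d$ for an absolute constant $c_0>0$. Given a small $\epsilon$, choose the largest square $d$ with $c_0/\sqrt d>\epsilon$. Then $d=\Omega(1/\epsilon^2)$, and (8) completes the proof. ∎

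## Appendix F. Distortion Measures

**Proof of Theorem 5(a).** If $h$ is convex, $R_h$ is convex in the law, and Theorem 4(a) gives an EPTAS.

For the lower bound, fix $d\ge2$. Constants below may depend on $h$ and $d$. Since $h$ does not consist of finitely many linear pieces, infinitely many points of $(0,1)$ have no neighborhood on which it is affine. So there are rationals $0=p_0<p_1<\dots<p_{2d}<1$ such that $h$ is not affine on any $[p_{i-1},p_i]$. Put
$$w_i=p_i-p_{i-1},\qquad\Delta_i=h(p_i)-h(p_{i-1})>0,\qquad h_i(s)=\frac{h(p_{i-1}+w_is)-h(p_{i-1})}{\Delta_i}.$$
Let $\theta=\min_i(1-2h_i(\frac12))>0$. Convexity gives
$$h_i(s)\le s-\theta\min\{s,1-s\}. \tag{9}$$

*States.* Let $M=2^\ell$. For $i\in[2d]$, block $i$ consists of the states $(i,y)$ with $y\in\{\pm1\}^\ell$, each of prior mass $w_i/M$. One further state $\bot$ has prior mass $1-p_{2d}$. Fix a bijection $\iota:\{\pm1\}^\ell\to\{0,\frac1M,\dots,\frac{M-1}M\}$. Let $\iota_i=\iota$ for $i\le d$, and $\iota_i=1-\iota$ for $i>d$. With $L_i=\sum_{i'>i}1/\Delta_{i'}$, define
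$$X(\bot)=0,\qquad X(i,y)=L_i+\frac{\iota_i(y)}{\Delta_i},\qquad\Psi(\mu)=\int_0^{L_0}h\big(\mu(X>z)\big)\,dz.$$

Call $\mu$ *regular* if each block $i$ has mass $w_i$ and, for each $r\le d$, blocks $r$ and $r+d$ have the same conditional law $\mu_r$ of $y$. For regular $\mu$, let $S_i(z)$ be the conditional probability of $\iota_i(y)>z$ in block $i$. Integrating over the intervals $[L_i,L_{i-1}]$ gives
$$\Psi(\mu)=\sum_i\frac{h(p_{i-1})}{\Delta_i}+\sum_i\int_0^1h_i(S_i(z))\,dz.$$
We have $\int S_r+\int S_{r+d}=1$. Also, $\int\min\{S_r,1-S_r\}$ is the mean distance of $\iota(y)$ from a median, so it is at least $(1-\max_y\mu_r(y))/M$. Put $\Psi^*=d+\sum_ih(p_{i-1})/\Delta_i$. By (9),
$$\Psi(\mu)\le\Psi^*-\frac\theta M\sum_{r\le d}\big(1-\max_y\mu_r(y)\big), \tag{10}$$
and $\Psi(\mu)=\Psi^*$ when every $\mu_r$ is a point mass. In particular, $0\le\Psi^*\le L_0$.

*Constraints.* Put $x_{rj}(\mu)=\sum_yy_j\,\mu(r,y)/w_r$. The side constraints are
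$$\sum_y\frac{\mu(i,y)}{w_i}=1,\qquad\frac{\mu(r,y)}{w_r}=\frac{\mu(r+d,y)}{w_{r+d}},\qquad\Lambda_c(x(\mu))\ge-\frac23,$$
each multiplied by $\min_iw_i$ so that its coefficients lie in $[-2,2]$. Set $\nu=c_1/M^2$ for a small rational constant $c_1>0$.

Suppose that $F$ is unsatisfiable and that $\mu$ violates no constraint by more than $\nu$. Let $\tilde\mu$ be the regular posterior with the same conditional laws as $\mu$ in blocks $1,\dots,d$. Then $\|\mu-\tilde\mu\|_1=O(M\nu)=O(c_1/M)$. For small $c_1$, (4) applies to $x(\tilde\mu)$, so some $\tilde\mu_r$ has largest atom at most $\frac78$. By (10), $\Psi(\tilde\mu)\le\Psi^*-\theta/(8M)$.

Convexity and monotonicity give $h(s')\le h(s)+|s'-s|/(1-p_{2d})$ whenever $s\le p_{2d}$. This applies to $s=\tilde\mu(X>z)$ for every $z\ge0$. Hence, for small $c_1$,
$$\Psi(\mu)\le\Psi(\tilde\mu)+O(c_1/M)\le\Psi^*-\frac\theta{16M}. \tag{11}$$

*Actions.* Fix a rational $s_0$ with $t:=h(s_0)\in(0,1)$, and fix $\kappa$ as in Lemma 8. Convexity gives $h(s_0+z)\ge t+tz$ for $0\le z\le1-s_0$. Choose $\lambda=c_2/M^2$, with a constant $c_2>0$ so small that $\lambda L_0\le\min\{t\kappa\nu/4,(1-t)/2\}$.

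The actions are the bets of Lemma 8, a safe action paying $t$, and $a^*$ paying $t+\lambda(X-\Psi^*)\in(0,1)$. Distortion measures commute with increasing affine maps, so $a^*$ has value $t+\lambda(\Psi(\mu)-\Psi^*)$.

If $\sigma$ solves $F'$, take the regular posterior in which $\mu_r$ is the point mass at row $r$ of $\sigma$. It satisfies all side constraints, and $a^*$ has value $t$, so $a^*$ is a best response. Averaging over all column flips gives the prior. Hence an IC scheme has value $1$.

If $F$ is unsatisfiable, there are two cases at each posterior. If a constraint is violated by more than $\nu$, a bet beats $a^*$ by at least $t\kappa\nu/4$. Otherwise, by (11), the safe action beats $a^*$ by at least $\lambda\theta/(16M)$. Both amounts are at least $4\epsilon$, where $\epsilon=c_3/M^3$ for a rational constant $c_3>0$.

*Rounding and running time.* Round the payoffs of $a^*$ up, and the safe payoff down, to rationals in $[0,1]$, moving each by at most $\epsilon$. This needs only $O(\log M)$ bits of $h$ at fixed rational points. The Yes case is preserved. In the No case, $\Gamma(\cdot,a^*)\le-2\epsilon$ everywhere.

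The construction time and $1/\epsilon$ are polynomial in $M+n$, with degree independent of $d$. An FPTAS or an exact polynomial-time algorithm would therefore solve 3-SAT in time $2^{Cn/(d-1)}\mathrm{poly}(n)$, with $C$ independent of $d$. For large $d$ this contradicts ETH. ∎

**Proof of Theorem 5(b).** Theorem 2 gives a PTAS. By Theorem 4(b), it remains to show that $R_h$ is not quasi-convex. This fact is known (Wakker, 1994; Wang and Wu, 2022), and we include a short argument.

For $I=[p,p']$ with $\Delta(I):=h(p')-h(p)>0$, put $\vartheta(I)=\big(h(\frac{p+p'}2)-h(p)\big)/\Delta(I)$. Convexity is a local property, and continuous midpoint-convex functions are convex. So any interval on which $h$ is not convex contains arbitrarily short intervals with $\vartheta>\frac12$. Choose such an $I$ with $\Delta(I)<1$.

Then $h$ is nonconstant on one side of $I$, and that side contains an interval $I'$ with $\vartheta(I')>1-\vartheta(I)$. This is clear if $h$ is not convex there. Otherwise, take a short interval starting at an interior point where the right derivative is positive; its $\vartheta$ tends to $\frac12$ as it shrinks.

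Name the two intervals $I_1,I_2$ from left to right. For small $c>0$, consider laws on the three points $0$, $c/\Delta(I_2)$ and $c/\Delta(I_2)+c/\Delta(I_1)$. Let the top point have probability $S_1\in I_1$, and let the top two have total probability $S_2\in I_2$. The value of this law is
$$\frac{c\,h(S_1)}{\Delta(I_1)}+\frac{c\,h(S_2)}{\Delta(I_2)}.$$
Move $S_1$ linearly up through $I_1$ while $S_2$ moves linearly down through $I_2$. The two endpoint laws have equal value. Their midpoint exceeds that value by $c(\vartheta(I_1)+\vartheta(I_2)-1)>0$. ∎

## Appendix G. Limitations

The prior and payoff tables must be listed explicitly. Discontinuous functionals, such as Value-at-Risk, are not covered. Neither are functionals that depend on more than the payoff law, some of which fall under the quasi-polynomial scheme of Chen (2026b). We have not optimized the constants, and the algorithm of Theorem 2 is not practical as stated. For CVaR itself, Chen's exact linear program remains the better method. The algorithms are unconditional, while all lower bounds assume ETH.
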